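# Tracking by packetized multi-horizon MPC over lossy networks is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether reference tracking can be verified, for a given plant and tuning, for the packetized multi-horizon model predictive controller (MPC) of Mingoia, Pezzutto, Barbosa and Umsonst. Tracking is known to hold when the horizon is uniform. We fix any horizon division and sending period $n$ such that a packet covers at least $n$ samples, the last two prediction steps are longer than $n$, and the last step spans at least three samples. This includes every multi-horizon configuration in their experiments. We prove that almost sure tracking under independent packet losses is then undecidable, already for one fixed, unconstrained, open-loop stable plant with zero ancillary gain. Under arbitrary losses, local stability is undecidable and local asymptotic stability is NP-hard to decide. All three results hold for loops that are locally exponentially stable when no packet is lost. The proofs rest on an exact choice of cost matrices that makes the controller multiply its last input by any prescribed rational matrix.

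## I. Introduction

A controller that runs on a remote server must cope with lost packets. Packetized MPC does so by sending several future inputs at once, which the actuator stores and plays back during an outage [2]. Combined with MPC for tracking [4], it steers a constrained linear plant to its reference under very weak conditions on the network [3].

Mingoia, Pezzutto, Barbosa and Umsonst [1] lower the bandwidth of this scheme in two ways. They transmit only every $n$ samples, and they use multi-horizon MPC (MH-MPC) [5], whose prediction steps grow along the horizon. They establish recursive feasibility for general horizon divisions, but almost sure convergence only for the uniform one. Fixed coarse grids are known to forfeit the usual stability guarantee, and the remedies in [6], [7] change the control algorithm. A user who keeps the controller of [1] would instead want to check convergence for the plant and weights at hand. Without losses, the local version of this check is an eigenvalue computation. We ask whether any algorithm can perform it over a lossy network.

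We show that none can, for each horizon division and sending period satisfying Assumption 4 below. There are two steps:

1. We construct cost matrices for a delay-line plant under which the controller applies an arbitrary matrix when a packet arrives on time, and a multiple of a prescribed contraction after a loss.
2. We use the loss pattern to select products of two given matrices.

The closest result known to us is Löfberg's theorem that global asymptotic stability of constrained linear MPC is undecidable [8]. Our results need no active constraint, and they include local stability. The hard problems we start from concern matrix products [9], [10], [12], and the link between zero products and almost sure stability is due to Tsitsiklis and Blondel [9]. Their hardness does not pass to MPC automatically, because the closed-loop matrices of an MPC are far from arbitrary: with a uniform horizon the loop always converges. The new ingredient is step 1. It is related to controller matching [11], where MPC weights are chosen to reproduce a given linear controller. Here the matched law may be unstable, and the match must be exact for every outage length.

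Section II states the problem, and Section III recalls the controller and the facts about matrix products that we use. Section IV constructs the cost matrices. Section V derives the undecidability and hardness results, and Section VI gives two small examples.

*Notation:* We identify a quadratic form with its symmetric matrix and write $\|v\|_Q^2=v^TQv$. Stacked vectors and matrices are written $(x,u)$. The symbol $\otimes$ is the Kronecker product, and $\succeq$ is the semidefinite order.

## II. Problem Definition

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$
The reference is $r=0$, and $\mathcal X,\mathcal U$ are polyhedra with the origin in their interior. The loop is *unconstrained* if they are the whole spaces.

The controller sends a packet every $n$ samples. The smart actuator accepts a packet only if it passes a consistency check, which ensures that it was computed from the true state [1, Prop. 2]. The network therefore affects the plant only through the times $0=t_0<t_1<\cdots$ at which accepted packets take effect. The *gaps* $d_j=t_{j+1}-t_j$ are multiples of $n$. We call a gap *short* if it equals $n$, and *long* otherwise.

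We consider two network models.

**Assumption 1 (arbitrary losses).** Infinitely many packets are accepted, and the gaps are otherwise arbitrary.

This is the network model of [1]. Every gap sequence occurs in it: deliver all plant packets, and drop the controller packets between the chosen times.

**Assumption 2 (random losses).** The gaps are finite, independent and identically distributed, and $\pi=\Pr(d_j=n)$ lies in $(0,1)$.

Assumption 2 holds if packets are dropped independently, with probability $1-\pi$ on the downlink and any probability below one on the uplink. Indeed, a packet is accepted exactly when it arrives and either the latest plant packet arrived or the previous controller packet was accepted. The process thus starts afresh at each acceptance.

Under Assumption 1, the origin is *stable* if $\sup_t\|x_t\|\to0$ as $x_0\to0$, uniformly over gap sequences. It is *asymptotically stable* if, in addition, all trajectories from some neighborhood of the origin converge to it. Under Assumption 2, it is *stable in probability* if $\Pr(\sup_t\|x_t\|>\delta)\to0$ as $x_0\to0$, for every $\delta>0$.

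**Problem 1.** Fix the horizon division, the period $n$ and the network model. Given a plant and a tuning with rational entries, decide whether the controller of [1] achieves $x_t\to r$, and whether $r$ is stable.

## III. Preliminaries

### A. Multi-horizon MPC for tracking

A horizon division $H=[h_1,\dots,h_{\mathcal H}]$ consists of $h_1$ steps of one sample, then $h_2$ steps of two samples, and so on. Its time-horizon is $\tau=\sum_i ih_i$. Let $\mathbb G\subseteq\{0,\dots,\tau\}$ be the set of endpoints of the steps. For $k\ge0$, define
$$w_k=\begin{cases}\text{the length of the step starting at }k, & k\in\mathbb G,\ k<\tau,\\ 0, & k\notin\mathbb G,\ k<\tau,\\ 1, & k\ge\tau.\end{cases}$$

Index the predictions by samples, with $x_0$ the current state. The controller of [1] minimizes
$$V=\sum_{k=0}^{\tau-1}w_k\big(\|x_k-\bar x\|_Q^2+\|u_k-\bar u\|_R^2\big)+\|x_\tau-\bar x\|_P^2+\|\bar x-r\|_T^2 \tag{2}$$
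over steady-state pairs $(\bar x,\bar u)$ and inputs that are constant on each step. It imposes the constraints at the grid points, together with an invariant-set constraint on $(x_{h_1},\bar x,\bar u)$.

The packet contains $u_0,\dots,u_{h_1-1}$ and $(\bar x,\bar u)$. The actuator applies these inputs in order until it accepts another packet. If they run out, it applies $\bar u+K(\bar x-x_t)$.

The conditions on the tuning in [1] are as follows.

**Assumption 3.** The matrices $Q,R,T$ are positive definite, $A-BK$ is Schur stable, and $P=(A-BK)^TP(A-BK)+Q+K^TRK$.

All inequality constraints of the optimization hold in a neighborhood of the origin. For the invariant set, this is because zero inputs are admissible from small states and the ancillary loop has bounded powers. The unconstrained minimizer in our constructions is unique and linear in the state. Hence *the constrained and unconstrained loops coincide as long as the state stays in a small ball around the origin*.

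Our results concern the following horizons.

**Assumption 4.** We have $n\le h_1$, the last two steps of $H$ are longer than $n$, and the last step has length at least three.

The division $H=[5,4,3,2]$ used in [1] satisfies Assumption 4 for all the periods $n=1,2,3$ tested there. Let $g$ denote the start of the last step. Assumption 4 gives $g>h_1$ and $\tau-g\ge\max\{n+1,3\}$, and
$$w_k=0\quad\text{for } g-n\le k<g \text{ and for } g<k<\tau. \tag{3}$$

### B. Products of two matrices

We use three known results.

* **(F1)** Given two $15\times15$ integer matrices, it is undecidable whether some finite product of them is zero [12].
* **(F2)** Given two square rational matrices, it is undecidable whether the set of their finite products is bounded [10].
* **(F3)** Given two square rational matrices $\Lambda_1,\Lambda_2$, it is NP-hard to decide whether their joint spectral radius is less than one [9]. This condition holds if and only if both are strict contractions in a common norm. It also holds if and only if $\Lambda_{i_s}\cdots\Lambda_{i_1}\to0$ for every index sequence [13].

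## IV. Prescribing the closed loop through the cost

### A. The plant

Let $L=2\tau$, and consider the delay line with $m$ inputs,
$$x_t=(u_{t-1},\dots,u_{t-L}),\qquad\text{with } K=0,\quad T=I/L. \tag{4}$$
Its matrix $A$ is nilpotent. Any rational $Q,R\succ0$ therefore complete a rational tuning that satisfies Assumption 3. The steady states are $\bar x=(\bar u,\dots,\bar u)$, so $\|\bar x\|_T^2=\|\bar u\|^2$.

Extend the prediction by $u_k=\bar u$ for $k\ge\tau$. Since $P=\sum_{k\ge0}(A^k)^TQA^k$, the cost (2) becomes
$$V=\sum_{k\ge0}w_k\big(\|x_k-\bar x\|_Q^2+\|u_k-\bar u\|_R^2\big)+\|\bar u\|^2. \tag{5}$$

Let $p=u_{-1}$ be the last applied input, and let $v_k=u_k-u_{k-1}$ be the input increments. Those with $k<0$ are fixed by $x_0$. Those with $k\ge0$ vanish unless $k\in\mathbb G$. The vector $\mathbf v=(v_k)_{k\in\mathbb G}$ is a free parametrization of the decision variables:
$$\bar u=p+\mathbf 1^T\mathbf v,\qquad u_{k-1}-\bar u=-\sum_{i\ge k}v_i\quad(k\ge0), \tag{6}$$
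where $\mathbf 1$ is a stack of $|\mathbb G|$ identity matrices of size $m$.

The vectors $u_{k-1}-\bar u,\ v_{k-1},\dots,v_{k-L+1}$ are linear coordinates of $x_k-\bar x$. We specify $Q$ as a quadratic form in them. The symbol $\doteq$ denotes equality up to terms that depend only on $x_0$.

### B. Adding a single term to the cost

A term placed in $Q$ appears in (5) at many time shifts. The skipped samples allow us to cancel all shifts but one.

**Proposition 1.** *Under Assumption 4, there are integers $\alpha_{\tau-1},\dots,\alpha_{\tau+g}$, depending only on $H$, with the following property. Let $\Delta$ be a quadratic form in $g+1$ vectors, and put $\Delta_i=\Delta(v_i,\dots,v_{i+g})$. Then $\sum_j\alpha_j\Delta_{k-j}$ is a quadratic form in $v_{k-1},\dots,v_{k-L+1}$, and*
$$\sum_{k\ge0}w_k\sum_j\alpha_j\Delta_{k-j}\doteq\Delta(v_0,\dots,v_g).$$

*Proof.* The increments involved have indices between $k-\tau-g\ge k-L+1$ and $k-\tau+1+g\le k-1$. This proves the first claim.

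The terms $\Delta_i$ with $i<-g$ depend only on $x_0$. For $i\ge-g$, the coefficient of $\Delta_i$ is $\sum_j\alpha_jw_{i+j}$. We need it to equal one at $i=0$ and zero otherwise.

Since $w_{\tau-1}=0$ and $w_k=1$ for $k\ge\tau$, the sequence $i\mapsto w_{i+j+1}-w_{i+j}$ equals one at $i=\tau-1-j$ and vanishes afterwards. For $j=\tau-1,\dots,\tau-1+g$, these sequences vanish for $i>0$ and form a unit triangular integer matrix on $-g\le i\le0$. An integer combination of them is therefore the required sequence. ∎

### C. Exact realization

Write $p_j=u_{t_j-1}$ for the last input applied before the acceptance time $t_j$.

**Theorem 1.** *Fix $H$ and $n$ satisfying Assumption 4. Let $F,D\in\mathbb Q^{m\times m}$, with $D$ symmetric and $0\prec D\prec I$. One can compute in polynomial time rational $Q,R\succ0$ for which the unconstrained loop with (4) has the following properties. The inputs applied during $[t_j,t_{j+1})$ are fixed linear functions of $p_j$ alone. For every initial state and gap sequence,*
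$$p_{j+1}=\begin{cases}Fp_j, & d_j=n,\\ \beta_{d_j}Dp_j, & d_j\ge2n,\end{cases} \tag{7}$$
*where the scalars $\beta_d$ lie in $[\tfrac12,1]$ and $\beta_{2n}=1$.*

*Proof.* We first make all increments except $v_{n-1}$ and $v_n$ expensive, so that the desired plan is nearly optimal. We then remove the error with Proposition 1.

Let $\varepsilon>0$ be small and rational. The constants in $O(\cdot)$, and the required lower bound on $1/\varepsilon$, are polynomial in $\|F\|$, $\|D^{-1}\|$ and $\|(I-D)^{-1}\|$.

*Step 1: approximate weights.* Put $S=D^{-1}-I\succ0$ and
$$\Psi(y,z)=\|y+z\|_{S^{-1}}^2+\big\|z-(FD^{-1}-I)S^{-1}(y+z)\big\|^2 .$$
This form is positive definite, and $\Psi,\Psi^{-1}=O(1)$. At $y=(I-F)D^{-1}\mu$ and $z=(FD^{-1}-I)\mu$, we have $y+z=S\mu$ and the second term vanishes. Taking gradients there gives
$$\Psi\begin{bmatrix}(I-F)D^{-1}\\ FD^{-1}-I\end{bmatrix}=\begin{bmatrix}I\\ I\end{bmatrix}. \tag{8}$$

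For $i\ge0$, define
$$\omega_i=\sum_{j=g-n+2}^{\tau-n-1}w_{i+j},\qquad \omega_i'=\sum_{j=1}^{L-1}w_{i+j}.$$
By (3), $\omega_{n-1}=\omega_n=0$. Every other $\omega_i$ is at least one. For $i>n$, this follows from the term $j=\tau-n-1$, which is present because $\tau-g\ge3$. For $i\le n-2$, it follows from the term $j=g-i$, which is present because $\tau-g\ge n+1$.

Let $\Psi_\varepsilon(y,z)=\Psi(y,z)-\varepsilon\omega'_{n-1}\|y\|^2-\varepsilon\omega'_n\|z\|^2$, which is positive definite for small $\varepsilon$. Set $R=\varepsilon^2I$, and define $Q_0$ by
$$\begin{aligned}\|x_k-\bar x\|_{Q_0}^2={}&\frac1{w_g}\Psi_\varepsilon(v_{k-g+n-1},v_{k-g+n})+\varepsilon^{-2}\sum_{j=g-n+2}^{\tau-n-1}\|v_{k-j}\|^2\\&+\varepsilon\sum_{j=1}^{L-1}\|v_{k-j}\|^2+\varepsilon^2\|u_{k-1}-\bar u\|^2 .\end{aligned} \tag{9}$$

When (9) is inserted in (5), its first term behaves as follows.

* For $k<g-n$, it depends only on $x_0$.
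* For $g-n\le k<g$ and for $k=g+1$, it has weight zero by (3).
* For $k=g$, it contributes $\Psi_\varepsilon(v_{n-1},v_n)$.
* For $k\ge g+2$, it involves only increments $v_i$ with $i>n$.

In particular, no past increment is coupled to a decision variable. Let $\mathbb G'=\mathbb G\setminus\{n-1,n\}$. The cost with $Q_0$ satisfies $V\doteq\|\mathbf v\|_{J_0}^2+\|\bar u\|^2$, where
$$\|\mathbf v\|_{J_0}^2=\Psi(v_{n-1},v_n)+\varepsilon^{-2}\sum_{i\in\mathbb G'}\omega_i\|v_i\|^2+\mathcal B\big((v_i)_{i\in\mathbb G'}\big)+\varepsilon^2\mathcal C(\mathbf v). \tag{10}$$
Here $\mathcal B$ and $\mathcal C$ are quadratic forms of size $O(1)$. The form $\mathcal C$ collects the input cost and the last term of (9), by (6).

*Step 2: the desired plan.* Let $\eta_i=\varepsilon^2/\omega_i$ for $i\in\mathbb G'$. In this step, sums over $i$ run over $\mathbb G'$. Put
$$\kappa_d=1+\sum_{i\ge d}\eta_i\quad(n<d\le h_1),\qquad \kappa_d=1\quad(d>h_1),\qquad\kappa=\kappa_{2n}.$$
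Define a block column $Y=(Y_i)_{i\in\mathbb G}$ by $Y_i=\eta_iI$ for $i\in\mathbb G'$, and
$$Y_{n-1}=\kappa(I-F)D^{-1}-\sum_{i<n-1}\eta_iI,\qquad Y_n=\kappa FD^{-1}-I-\sum_{i>n}\eta_iI .$$
Write $Y_{\ge d}$ for the sum of all blocks of index at least $d$. Then
$$I+\mathbf 1^TY=\kappa D^{-1},\qquad I+Y_{\ge n}=\kappa FD^{-1},\qquad I+Y_{\ge d}=\kappa_dI\quad(n<d\le h_1). \tag{11}$$

We have $\eta_i=O(\varepsilon^2)$ and $\kappa=1+O(\varepsilon^2)$. Hence (8) and (10) show that the residual
$$E=\mathbf 1-J_0Y$$
is $O(\varepsilon^2)$.

Proposition 1 does not reach the last increment $v_\tau$, so we first remove the block $E_\tau$. By (10), $(J_0)_{\tau\tau}-(J_0)_{\tau g}=\varepsilon^{-2}\omega_\tau I+O(1)$. Therefore
$$Z=\big((J_0)_{\tau\tau}-(J_0)_{\tau g}\big)^{-1}E_\tau=O(\varepsilon^4).$$
Add $Z$ to $Y_\tau$ and subtract it from $Y_g$, keeping the names $Y$ and $E$. The identities (11) are unchanged because $g>h_1$. Now $E_\tau=0$, and still $E=O(\varepsilon^2)$ because $J_0=O(\varepsilon^{-2})$.

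*Step 3: exact weights.* The matrix $Y_{n-1}+Y_n=S+O(\varepsilon^2)$ is invertible. Thus
$$W\mathbf v=(Y_{n-1}+Y_n)^{-1}(v_{n-1}+v_n)$$
defines a matrix $W=O(1)$ with $WY=I$. By (11), the matrix $Y^TE=\kappa D^{-1}-I-Y^TJ_0Y$ is symmetric. As in symmetric secant updates [15], put
$$\Delta=EW+W^TE^T-W^T(Y^TE)W .$$
Then $\Delta$ is symmetric, $\Delta Y=E$ and $\Delta=O(\varepsilon^2)$. Its block row and column of index $\tau$ vanish, so it is a form in $v_0,\dots,v_g$.

Let $Q$ be $Q_0$ plus the form that Proposition 1 assigns to $\Delta$. The added form involves only increments and has size $O(\varepsilon^2)$. The third term of (9) dominates it, so $Q\succ0$ for small $\varepsilon$. With this $Q$,
$$V\doteq\|\mathbf v\|_J^2+\|p+\mathbf 1^T\mathbf v\|^2,\qquad J=J_0+\Delta,\qquad JY=\mathbf 1 .$$

*Step 4: the closed loop.* Since $Q,R\succ0$, the cost (5) is strictly convex in $\mathbf v$. Its minimizer is characterized by $J\mathbf v+\mathbf 1\bar u=0$, with $\bar u=p+\mathbf 1^T\mathbf v$. By (11), the solution is
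$$\bar u=Dp/\kappa,\qquad \mathbf v=-Y\bar u .$$
It depends only on $p$, and (6) gives $u_{d-1}=(I+Y_{\ge d})\bar u$.

The last input applied in a gap $d\le h_1$ is $u_{d-1}$. In a gap $d>h_1$ it is $\bar u$, because $K=0$. Thus (11) yields (7) with $\beta_d=\kappa_d/\kappa$. For $d\ge2n$ and small $\varepsilon$, we have $1\le\kappa_d\le\kappa\le2$.

Finally, try $\varepsilon=2^{-1},2^{-2},\dots$ until the two inverses above exist, $\kappa\le2$ and $Q\succ0$. These conditions suffice for Step 4. Polynomially many trials are needed, and each consists of exact rational linear algebra. ∎

The state consists of the last $L$ inputs, and $p_j$ is a part of $x_{t_j}$. Consequently, in the loop of Theorem 1, there is a constant $c$, independent of the gaps, such that
$$\sup_j\|p_j\|\le\sup_t\|x_t\|\le c\big(\|x_0\|+\sup_j\|p_j\|\big),\qquad x_t\to0\iff p_j\to0. \tag{12}$$

## V. Tracking over lossy networks

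### A. Selecting matrices with the loss pattern

Theorem 1 provides one arbitrary matrix, whereas (F1)–(F3) involve two. We let the number of consecutive long gaps choose between them.

**Proposition 2.** *Let $\Lambda_1,\Lambda_2\in\mathbb Q^{\nu\times\nu}$, $\Lambda_0=\tfrac12I$ and $\sigma=2^{-12}$. Put*
$$D=\sigma\operatorname{diag}(1,2,4,8,16)\otimes I_\nu,\qquad \Gamma=(I_\nu,I_\nu,I_\nu,I_\nu,I_\nu).$$
*There is a matrix $C\in\mathbb Q^{\nu\times5\nu}$, computable in polynomial time, such that*
$$CD^k\Gamma=\sum_{i=0}^2\phi_i(k)\Lambda_i\qquad(k\ge0). \tag{13}$$
*The coefficients are nonnegative, $\sum_i\phi_i(k)\le1$, and $\phi_{\min\{k,2\}}(k)\ge\sigma^k$. Moreover, $CD^k\Gamma=\Lambda_k$ for $k=0,1,2$.*

*Proof.* The Lagrange polynomials for the nodes $1,2,4$ are
$$q_0(z)=\tfrac{(z-2)(z-4)}3,\qquad q_1(z)=-\tfrac{(z-1)(z-4)}2,\qquad q_2(z)=\tfrac{(z-1)(z-2)}6 .$$
Let $a_i\in\mathbb Q^5$ list the coefficients of $q_i^2$ by increasing degree, and set $C=\sum_i\sigma^{-i}a_i^T\otimes\Lambda_i$. Then (13) holds with $\phi_i(k)=\sigma^{k-i}q_i(2^k)^2\ge0$.

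For $k\le2$, this coefficient is one if $i=k$ and zero otherwise. For $k\ge3$, we have $|q_i(2^k)|\le4^k/2$, so $\phi_i(k)\le2^{24-8k}/4\le1/4$. Also $q_2(2^k)\ge1$ for these $k$, which gives the lower bound. ∎

Apply Theorem 1 with $m=5\nu$, this $D$, and $F=\Gamma C$. We call the result *the loop of $(\Lambda_1,\Lambda_2)$*. In its unconstrained version, $k$ long gaps followed by one short gap map $p=\Gamma y$ to $\Gamma y^+$, where
$$y^+=b\sum_{i=0}^2\phi_i(k)\Lambda_iy,\qquad 2^{-k}\le b\le1. \tag{14}$$
Here $b=1$ if all the long gaps equal $2n$.

Since $C\Gamma=\tfrac12I$, we have $F^j=2^{1-j}F$. Every such loop is therefore exponentially stable when no packet is lost, locally so if there are constraints.

### B. Undecidability and hardness

We first treat the almost sure convergence that [1, Thm. 2] guarantees for uniform horizons.

**Theorem 2.** *Fix $H$ and $n$ satisfying Assumption 4, and a network satisfying Assumption 2. Consider (4) with $m=1125$. Given rational $Q,R\succ0$, each of the following is undecidable:*

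1. *whether, in the unconstrained loop, $x_t\to0$ almost surely from every initial state;*
2. *whether the origin is stable in probability, for any fixed $\mathcal X,\mathcal U$ as in Section II.*

*Both remain undecidable among loops that are locally exponentially stable without losses.*

*Proof.* Let $M_1,M_2$ be $15\times15$ integer matrices. Identify $\mathbb R^{225}$ with the $15\times15$ real matrices, and define
$$\Lambda_iX=\lambda M_iXM_i^T\qquad(i=1,2).$$
This is the semidefinite lifting used in [14]. The positive integer $\lambda$ depends only on $\pi$ and is chosen so that
$$(1-\pi)\log_2\lambda>\pi+13(1-\pi)/\pi. \tag{15}$$
We show that the loop of $(\Lambda_1,\Lambda_2)$ has either property exactly when some product of $M_1,M_2$ is zero. The theorem then follows from (F1).

Suppose that $M_{i_s}\cdots M_{i_1}=0$. Then
$$FD^{i_s}F\cdots D^{i_1}F=\Gamma\Lambda_{i_s}\cdots\Lambda_{i_1}C=0 .$$
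The corresponding finite pattern of short and long gaps has positive probability, so it occurs almost surely. By (7), the unconstrained loop reaches the origin in finite time and stays there, from every initial state.

By (12), we also have $\sup_t\|x_t\|\le\Xi\|x_0\|$, where the random variable $\Xi$ is almost surely finite and does not depend on $x_0$. As $x_0\to0$, the trajectory stays in any given small ball with probability tending to one. The constrained loop agrees with it there, so the origin is stable in probability.

Suppose now that no product is zero. Start the unconstrained loop at the steady state with input $p_0=\Gamma X_0$, where $X_0=I$. Split the gaps into runs, the $s$th consisting of $k_s\ge0$ long gaps followed by a short one. The $k_s$ are independent and identically distributed, with $\Pr(k_s=0)=\pi$ and mean $(1-\pi)/\pi$. After run $s$ we have $p=\Gamma X_s$, where $X_s$ evolves by (14).

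Each $\Lambda_i$ preserves the semidefinite order, and the coefficients in (14) are nonnegative. Keeping only the term $i=\min\{k_s,2\}$ in each run gives
$$X_s\succeq\xi_1\cdots\xi_s\,N_sN_s^T,\qquad \xi_s=\begin{cases}1/2, & k_s=0,\\ \lambda\,2^{-13k_s}, & k_s\ge1.\end{cases}$$
Here $N_s$ is a product of $M_1,M_2$, possibly empty. It is a nonzero integer matrix, so $\operatorname{tr}X_s\ge\xi_1\cdots\xi_s$.

By (15), $\log_2\xi_s$ has a positive finite mean. The strong law of large numbers gives $\operatorname{tr}X_s\to\infty$ almost surely. The unconstrained trajectory is therefore almost surely unbounded, and so is the trajectory from any nonzero multiple of this initial state.

Thus, from initial states arbitrarily close to the origin, the constrained loop almost surely leaves the ball on which the two loops agree. Both properties fail. ∎

The next result concerns guarantees that hold for every loss pattern.

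**Theorem 3.** *Fix $H$ and $n$ satisfying Assumption 4, and let the network satisfy Assumption 1. Consider (4) with any constraints as in Section II. Given $m$ and rational $Q,R\succ0$:*

1. *it is undecidable whether the origin is stable;*
2. *it is NP-hard to decide whether the origin is asymptotically stable, and whether every trajectory of the unconstrained loop converges to it.*

*Both statements hold among loops that are locally exponentially stable without losses.*

*Proof.* Take rational $\Lambda_1,\Lambda_2$ and construct their loop in polynomial time. Stability and asymptotic stability are local properties, so we may drop the constraints. By (12), it suffices to study $p_j$.

Using gaps $n$ and $2n$ in (14), the network can steer $\Gamma y$ to
$$\Gamma\Lambda_{i_s}\cdots\Lambda_{i_1}y \tag{16}$$
for any indices in $\{1,2\}$. Conversely, by (7), every transition matrix from $p_0$ to $p_j$ is a scalar in $(0,1]$ times a power of $D$ or times a matrix
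$$D^{a}\,\Gamma\,(CD^{k_s}\Gamma)\cdots(CD^{k_1}\Gamma)\,CD^{a'}. \tag{17}$$

If the products of $\Lambda_1,\Lambda_2$ are unbounded, (16) shows that the origin is not stable. If they are bounded, so are the products of $\Lambda_0,\Lambda_1,\Lambda_2$. By Proposition 2, the middle part of (17) is a nonnegative combination of such products with total weight at most one. Hence the origin is stable. The first claim follows from (F2).

If the joint spectral radius of $\Lambda_1,\Lambda_2$ is at least one, then (16) fails to tend to zero for some $y$ and some index sequence. If it is less than one, there are a norm and a number $\vartheta<1$ with $\|\Lambda_i\|\le\vartheta$ for $i=0,1,2$. The matrix (17) then has norm at most a constant times $\vartheta^s$. So the origin is stable, and $p_j\to0$ whenever infinitely many gaps are short. If only finitely many are short, $p_j\to0$ because $D^a\to0$. The second claim follows from (F3). ∎

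## VI. Examples

Both examples are unconstrained and use $H=[5,4,3,2]$ and $n=1$. The last grid points are $22$, $26$ and $30$.

### A. Divergence over a perfect network

Take $m=1$, $F=2$ and $D=\tfrac12$. Up to terms of order $\varepsilon$, the state weight of Theorem 1 is
$$\tfrac14\big[(v_{k-26}+v_{k-25})^2+(3v_{k-26}+2v_{k-25})^2\big]+\varepsilon^{-2}\big(v_{k-27}^2+v_{k-28}^2\big).$$
The first two increments meet the large penalty only at the samples $27$, $28$ and $29$, which the cost skips. As $\varepsilon\to0$, the optimization reduces to
$$\min_{v_0,v_1}\ (v_0+v_1)^2+(3v_0+2v_1)^2+(p+v_0+v_1)^2,$$
whose solution is $v_0=p$ and $v_1=-3p/2$.

The controller plans to double the input and then settle at half its present value. If every packet arrives, only the doubling is ever applied. For the exact weights of Theorem 1, $p_j=2^jp_0$. If every second packet is lost, then $p_j=2^{-j}p_0$.

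### B. Divergence caused by losses

Take $m=2$ and
$$F=8\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad D=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix}.$$
Since $F^2=0$, the loop reaches the reference in finite time over a perfect network, and almost surely under Assumption 2. However, $FD$ has the eigenvector $(1,1)$ with eigenvalue $2$. Losing every third packet makes the loop diverge from $p_0=(1,1)$, although the actuator's buffer never runs out.

## VII. Conclusions

For the controller of [1], and for every horizon division and period satisfying Assumption 4, we have proved that:

1. on a delay line, the cost matrices can prescribe the loss-free evolution of the input exactly;
2. almost sure tracking and stability in probability under random losses are undecidable;
3. under arbitrary losses, stability is undecidable and asymptotic stability is NP-hard to decide.

No algorithmically checkable condition on the plant and tuning can therefore be both necessary and sufficient for the almost sure convergence of [1] to extend to these horizons.

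These are worst-case results. The weights are specially constructed, and the gain $K=0$ is admissible in [1] but is not chosen to be the LQR gain. Sufficient tests, such as a common Lyapunov function, may still settle a particular design.

We have not settled the non-uniform horizons outside Assumption 4. For $n=1$ and $h_1\ge1$, these are the horizons with a single coarse step or with no step longer than two samples. Single-input plants and tunings restricted to the LQR gain are also left open.
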